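\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}[theorem]{LEMMA}
\newtheorem{corollary}[theorem]{COROLLARY}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{DEFINITION}
\newtheorem{remark}[theorem]{REMARK}

\newcommand{\comp}{\mathbin{;}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Q}{\mathsf Q}
\newcommand{\RRA}{\mathsf{RRA}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\midle}{\mathsf{idle}}
\newcommand{\mfirst}{\mathsf{first}}
\newcommand{\mlater}{\mathsf{later}}
\newcommand{\mstop}{\mathsf{stop}}

\title{Lower bounds for iterated weak composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a qualitative representation of a relation algebra, $a\comp b$ is the least element containing the composition of the relations $a$ and $b$. Hirsch, Jackson and Kowalski conjectured, in an equivalent form, that such a representation can always be replaced by one with the same property for products of three elements. We give a counterexample with four atoms, the least possible number.

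Call a representation \emph{$k$-exact} if it has this property for products of $k-1$ elements, and \emph{exact} if it has it for all products. For each fixed $k\geq3$, the class of algebras with a $(k+1)$-exact representation is not finitely axiomatisable relative to the class with a $k$-exact one. Its membership problem for finite atom structures is {\bf NP-complete}, even when a $k$-exact representation is supplied. Whether a finite relation algebra has an exact representation is undecidable. Finally, for fixed $k\geq 3$, the smallest $k$-exact representation of a relation algebra with $n$ atoms has $(\frac12+o(1))n^k$ points in the worst case. So the known bound of $3n^3$ points for qualitative representations can be improved asymptotically by a factor of six, and no more.
\end{abstract}

\maketitle

\section{Introduction}

A composition table is rarely consulted just once. Given constraints between $x_0$ and $x_1$, between $x_1$ and $x_2$, and so on, a reasoner multiplies along the chain to obtain a constraint between its ends. In qualitative reasoning the table records \emph{weak composition}: each entry is the strongest relation in the calculus that follows from two given ones. One would like the product along a longer chain to be the strongest relation that follows from the whole chain.

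This can fail in very simple cases. Interpret the point algebra, with atoms $=,<,>$, in a linear order of three points. The usual table is the correct table of weak composition, so this is a \emph{qualitative representation} in the sense of Hirsch, Jackson and Kowalski \cite{HJK}. Yet ${<}\comp{<}\comp{<}$ is $<$, while the true composition of three copies of $<$ is empty. Here the fault lies with the representation, and a longer linear order removes it.

Can the fault always be removed? Associativity is an obvious prerequisite. In \cite[Section~4]{HJK} it is derived from the following condition on a qualitative representation $\phi$:
\begin{equation}\tag{$*$}\label{star}
(a^\phi\circ b^\phi)\cap(c^\phi\circ d^\phi)=\varnothing\iff(a\comp b)\cdot(c\comp d)=0
\qquad\text{for all }a,b,c,d.
\end{equation}
As Lemma~\ref{lem:words} shows, \eqref{star} says that products of three elements are as strong as they can be. That section of \cite{HJK} ends by conjecturing a converse: every associative algebra with a qualitative representation has one satisfying \eqref{star}.

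We show that the conjecture is false, and that no finite list of first order laws valid in strongly representable algebras can take the place of associativity in it. Call a representation \emph{$k$-exact} if products of $k-1$ elements are as strong as they can be. Equivalently, every $k$-gon permitted by the algebra occurs somewhere in it. Thus $3$-exact means qualitative and $4$-exact means \eqref{star}. A representation that is $k$-exact for all $k$ is \emph{exact}. Finite algebras are always given by their atom structures. We prove the following.

\begin{enumerate}
\item A symmetric relation algebra with four atoms has a qualitative representation but none satisfying \eqref{star}. No smaller relation algebra does (Theorem~\ref{thm:four}).
\item Fix $k\geq3$. Given a finite relation algebra and a finite $k$-exact representation of it, deciding whether it has a $(k+1)$-exact representation is {\bf NP-complete} (Theorem~\ref{thm:NP}). Among algebras with a $k$-exact representation, no first order sentence picks out those with a $(k+1)$-exact one (Theorem~\ref{thm:ax}).
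\item It is undecidable whether a finite relation algebra has an exact representation (Theorem~\ref{thm:undec}).
\item Fix $k\geq 3$. If a relation algebra with $n$ atoms has a $k$-exact representation, then $(\frac12+o(1))n^k$ points suffice, and this many can be necessary (Theorem~\ref{thm:size}).
\end{enumerate}

The case $k=3$ of the last result settles how much is lost in the bound $3n^3$ of \cite[Section~5]{HJK}, which its authors suspected to be a considerable overestimate. In all our examples the identity is an atom, so the lower bounds apply to qualitative calculi in the traditional sense of \cite{LR04}.

The lower bounds in (2)--(4) come from one construction. We start with a system of constraints on triangles and add a few atoms that are almost unconstrained. They make the algebra associative. But Ramsey's theorem allows each point only boundedly many edges labelled by them, and this is too few for a large representation to evade the original constraints.

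\subsection{Historical remarks}
Weak composition was studied systematically by Ligozat and Renz \cite{LR04,RL05}, and Dylla et al.\ \cite{DMSW} tested calculi in common use against the relation algebra axioms. The closest work to ours is \cite{HJK}. It proves that qualitative representability of finite non-associative algebras is {\bf NP-complete}, by a reduction from graph colouring, and that no class between the strongly and the feebly representable algebras is finitely axiomatisable. The negative instances in those proofs have no qualitative representation, so they do not bear on the conjecture. Al Juaid et al.\ \cite{AJKK} study qualitative representability for algebras defined by edge colourings.

Several of our tools are standard. Bounding a representation by Ramsey's theorem and then splitting an atom into many pieces is the idea behind Monk algebras; see \cite{AMN,HH02} and \cite[Section~7]{HJK}. Our axiomatisability argument uses ultraproducts as in Monk \cite{Monk}, subalgebras with few generators as in J\'onsson \cite{Jon}, and the merging of two colours into a flexible atom as in \cite{HJK}.

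Hirsch and Hodkinson \cite{HH01} proved that strong representability is undecidable, and we borrow their device of placing tiles on the edges between two sequences of points. They obtain the sequences by demanding witnesses over edges already chosen. An exact representation need not supply such witnesses, and indeed none of the algebras in our undecidability proof has a strong representation.

\subsection{Notation}
We write $+,\cdot,-$ for the boolean operations, $1'$ for the identity, $\breve a$ for the converse of $a$, and $\comp$ for the product, which binds more tightly than $\cdot$. Composition of binary relations is $\circ$. A \emph{diversity atom} is an atom below $-1'$. A triple of atoms $(a,b,c)$ is \emph{consistent} if $c\leq a\comp b$ and \emph{forbidden} otherwise. Its \emph{Peircean transforms} are the six readings of the same labelled triangle.

\section{Background}

Let $\A$ be a relation algebra. A \emph{feeble representation} of $\A$ over a base $D$ is an injective boolean homomorphism $\phi\colon\A\to\wp(D\times D)$ that preserves the identity and converse and satisfies $(a\comp b)^\phi\supseteq a^\phi\circ b^\phi$. It is \emph{strong} if this inclusion is always an equality. It is \emph{qualitative} if $a\comp b$ is always the least $c$ with $c^\phi\supseteq a^\phi\circ b^\phi$. These definitions also make sense for non-associative algebras, which satisfy the relation algebra axioms other than associativity.

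\begin{definition}
Let $k\geq3$. A feeble representation $\phi$ of a relation algebra $\A$ is \emph{$k$-exact} if, for all $a_1,\dots,a_{k-1},c\in\A$,
\[
c^\phi\supseteq a_1^\phi\circ\dots\circ a_{k-1}^\phi\iff c\geq a_1\comp\cdots\comp a_{k-1}.
\]
It is \emph{exact}, or \emph{$\omega$-exact}, if it is $k$-exact for every finite $k\geq 3$. For $3\leq k\leq\omega$, the class of relation algebras with a $k$-exact representation is $\Q_k$.
\end{definition}

Taking one factor to be $1'$ shows that $(k+1)$-exact implies $k$-exact. Strong representations are exact.

A word $a_1\dots a_k$ of elements of $\A$ is \emph{closed} if $(a_1\comp\cdots\comp a_k)\cdot1'\neq0$. A \emph{walk} labelled by this word is a sequence of points $x_0,\dots,x_k$, not necessarily distinct, with $(x_{i-1},x_i)\in a_i^\phi$ for all $i$. The word is \emph{witnessed} if it labels a walk with $x_k=x_0$.

\begin{lemma}\label{lem:words}
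Let $3\leq k<\omega$. A feeble representation of a relation algebra is $k$-exact if and only if it witnesses every closed word of length $k$. For a finite algebra it suffices to consider words of atoms. A qualitative representation of a relation algebra satisfies \eqref{star} if and only if it is $4$-exact.
\end{lemma}

\begin{proof}
In a feeble representation every witnessed word is closed. Let $a_k$ be the converse of $-c$. Then $c^\phi\supseteq a_1^\phi\circ\dots\circ a_{k-1}^\phi$ fails exactly when $a_1\dots a_k$ is witnessed. By the Peircean law, $c\geq a_1\comp\cdots\comp a_{k-1}$ fails exactly when this word is closed. This proves the first assertion, and the second follows by additivity. For the third, the two sides of \eqref{star} fail exactly when $ab\breve d\breve c$ is witnessed and closed, respectively.
\end{proof}

Suppose that $\A$ is finite and $1'$ is an atom. We identify a feeble representation with the map $\lambda$ that sends each pair of points to the atom containing it. The maps arising in this way are those for which every atom is used, $\lambda(x,y)=1'$ iff $x=y$, the atom $\lambda(y,x)$ is the converse of $\lambda(x,y)$, and $(\lambda(x,y),\lambda(y,z),\lambda(x,z))$ is always consistent.

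The next lemma refines the argument that gives the bound $3n^3$ in \cite{HJK}.

\begin{lemma}\label{lem:upper}
Let $\A$ be a finite relation algebra with $n$ atoms.
\begin{enumerate}
\item If $3\leq k<\omega$ and $\A\in\Q_k$, then $\A$ has a $k$-exact representation on at most $\frac12n^k+kn^{k-1}$ points. With $k=3$, this bound also holds for qualitative representations of non-associative algebras.
\item If $\A\in\Q_k$ for every finite $k\geq3$, then $\A\in\Q_\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The dihedral group of order $2k$ acts on words of $k$ atoms, by rotation and by reversal combined with converse. Points that witness a word witness its whole orbit. Each non-identity group element moves some position, so it fixes at most $n^{k-1}$ words. Hence there are at most $(n^k+(2k-1)n^{k-1})/2k$ orbits.

Choose at most $k$ witnessing points for each orbit of closed words, and restrict the representation to the chosen points. Every atom occurs in a closed word of length $k$, so the restriction is still injective. It is $k$-exact by Lemma~\ref{lem:words}. For $k=3$, a word $abc$ is closed iff $(a,b,\breve c)$ is consistent, and associativity plays no part.

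(2) The $k$-exact representations of $\A$ are the models of a first order sentence with one binary predicate for each atom. Apply compactness.
\end{proof}

We use two standard facts about the class $\RRA$ of representable relation algebras. First, it is a variety, and each of its members that satisfies
\begin{equation}\label{simple}
x\neq0\rightarrow1\comp x\comp1=1
\end{equation}
has a strong representation; see \cite{HH02}. Note that \eqref{simple} holds in every relation algebra with a feeble representation. Second, a finite relation algebra in which $1'$ is an atom has a strong representation if it has a \emph{flexible} atom, that is, a diversity atom below the product of any two diversity atoms \cite{Comer}, \cite[Theorem~5.19]{Mad82}.

\section{Associativity and quadrangles}

\begin{theorem}\label{thm:four}
There is a symmetric relation algebra with four atoms that has a qualitative representation but none satisfying \eqref{star}. There is no such relation algebra, symmetric or not, with fewer atoms.
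\end{theorem}

\begin{proof}
Take self-converse atoms $1',a,b,c$. Let the consistent triples of diversity atoms be the permutations of $aaa$, $aab$, $bbc$, $cca$ and $abc$. Apart from $aaa$, these are the triangles formed by the three distances in a regular heptagon. The table is
\[
\begin{array}{c|ccc}
\comp&a&b&c\\ \hline
a&1'+a+b&a+c&b+c\\
b&a+c&1'+c&a+b\\
c&b+c&a+b&1'+a
\end{array}
\]

For atoms $w,x,y,z$ we have $z\leq(w\comp x)\comp y$ iff $w\comp x\cdot y\comp z\neq0$, and $z\leq w\comp(x\comp y)$ iff $x\comp y\cdot w\comp z\neq0$. So associativity says that, when four atoms are split into two pairs, whether the two products meet is independent of the splitting. This is immediate if one atom is $1'$. Otherwise, different splittings exist only for quadruples $x,x,y,y$ and for quadruples $x,x,y,z$ with $\{x,y,z\}=\{a,b,c\}$. In the first case $x\comp x\cdot y\comp y\geq1'$ and $x\comp y\neq0$. In the second, the table shows that $x\comp x\cdot y\comp z$ and $x\comp y\cdot x\comp z$ are both non-zero. Thus we have a relation algebra.

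Label the pairs from $\{1,\dots,5\}$ by
\[
a\colon 12,\,13,\,14,\,23,\,24;\qquad b\colon 34,\,35;\qquad c\colon 15,\,25,\,45.
\]
The triangles $123,124$ have type $aaa$, the triangles $134,234$ have type $aab$, the triangle $345$ has type $bbc$, the triangles $125,145,245$ have type $cca$, and $135,235$ have type $abc$. So this is a qualitative representation.

Now suppose that a qualitative representation $\lambda$ satisfies \eqref{star}. Since $a\comp a\cdot c\comp a=b\neq0$, there are points $p_0,\dots,p_3$ such that $p_0p_1$, $p_1p_2$, $p_2p_3$ are labelled $a$ and $p_0p_3$ is labelled $c$. The same equation shows that $p_0p_2$ and $p_1p_3$ are labelled $b$.

The \emph{profile} of any other point $w$ is $w_0w_1w_2w_3$, where $w_i=\lambda(w,p_i)$. Up to order, the labels from $w$ to the two ends of an edge must be
\[
\begin{array}{ll}
aa,\ ab,\ bc\text{ or }cc&\text{for an $a$-edge},\\
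aa,\ ac\text{ or }bc&\text{for a $b$-edge},\\
ab,\ ac\text{ or }bb&\text{for a $c$-edge}.
\end{array}
\]
Up to reversing $p_0,\dots,p_3$, the pair $(w_0,w_3)$ is therefore $(a,b)$, $(b,b)$ or $(a,c)$. If $w_3=b$, then $w_1=c$, so $w_0\neq a$. Hence $w_0=b$ and $w_2=c$. If $(w_0,w_3)=(a,c)$, then $w_2\in\{a,c\}\cap\{b,c\}$, so $w_2=c$, and then $w_1\in\{a,b\}\cap\{b,c\}$. So the only profiles are $ccba$, $bccb$ and $abcc$.

Two points with the same profile coincide, because $b\comp b\cdot c\comp c=1'$. Call the points with these three profiles $p_4,p_5,p_6$, respectively, when they exist. The edge $p_4p_6$ is not labelled $a$, since its label lies below $c\comp a$. It follows that every $a$-edge is a side of the heptagon $p_0p_1\dots p_6$. Thus $aaa$ is not witnessed, a contradiction.

Finally, every relation algebra with at most three atoms is in $\RRA$ \cite{AM94}. If it has a qualitative representation then it satisfies \eqref{simple}. So it has a strong representation, and this satisfies \eqref{star}.
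\end{proof}

\section{Sparse atom structures}

All our remaining lower bounds use algebras of the following kind.

\begin{definition}\label{def:sparse}
A \emph{sparse atom structure} is finite. It has one identity atom $1'$ and three disjoint sets of diversity atoms, each closed under converse: the \emph{letters}, the \emph{fillers} and the \emph{far} atoms. There are $p\geq7$ fillers, all self-converse. Letters and fillers are called \emph{near}. Each letter has one of $r\geq1$ colours, shared with its converse, and each filler has a further colour of its own. The forbidden triples are the Peircean transforms of the following.
\begin{enumerate}
\item[(I)] $(1',a,b)$, where $a\neq b$.
\item[(II)] $(a,b,z)$, where $z$ is far, and $a,b$ are both letters or are the same filler.
\item[(III)] Triples of near atoms of one colour.
\item[(IV)] The \emph{special} triples. These form a set of triples of diversity atoms, closed under Peircean transforms, each with at least two far entries.
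\end{enumerate}
For diversity atoms $a,b$, let $P(a,b)$ be the set of fillers $f$ for which $(a,b,f)$ is not special. We require that $|P(a,\breve a)|\geq7$, and that $P(a,b)$ contains every filler when $b\neq\breve a$.

The complex algebra of such a structure is a \emph{sparse algebra}. It is \emph{plain} if no special triple contains a filler, in which case the requirement on $P$ is automatic.
\end{definition}

We shall specify the special triples by rules about three distinct points. A triple is special when a triangle carrying it breaks one of the rules.

\begin{lemma}\label{lem:assoc}
A sparse algebra is a relation algebra, and every word of four or more diversity atoms in it is closed.
\end{lemma}

\begin{proof}
The consistent triples obey the identity law and are closed under Peircean transforms, so all the axioms other than associativity hold \cite[Theorem~2.2]{Mad82}. Inspection of (I)--(IV) shows that, for diversity atoms $a,b$,
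\begin{equation}\label{filler}
f\in P(a,b)\setminus\{a,b\}\implies f\leq a\comp b.
\end{equation}
We claim that $a\comp b\cdot c\comp d\neq0$ for all diversity atoms $a,b,c,d$. If $b=\breve a$ and $d=\breve c$, both products contain $1'$. Otherwise $P(a,b)\cap P(c,d)$ has at least seven members, and \eqref{filler} applies to one that differs from $a,b,c,d$.

By the claim and the Peircean law, both $(a\comp b)\comp c$ and $a\comp(b\comp c)$ contain every diversity atom. Each contains $1'$ iff $(a,b,\breve c)$ is consistent. So they are equal, and associativity follows.

The product of two diversity atoms contains a diversity atom, by \eqref{filler}. By induction, every product of three or more lies above $-1'$. This gives the last assertion.
\end{proof}

In a feeble representation of a sparse algebra, we call two distinct points \emph{near} or \emph{far} according to their label. \emph{Distance} means distance in the graph of near pairs. Put $q=p+r$. Let $R$ be a number such that every $q$-colouring of the edges of $K_R$ has a monochromatic triangle, and put $\Delta=qR$. The number $\Delta$ depends only on $p$ and $r$, so we are free to choose the number of letters in terms of it.

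\begin{lemma}\label{lem:degree}
In a feeble representation of a sparse algebra, each point is near fewer than $\Delta$ points. Hence at most $\Delta^m$ points lie within distance $m$ of a given point, and at most $\Delta^m$ walks of $m$ near edges start there.
\end{lemma}

\begin{proof}
The points joined to $x$ by letters are pairwise near, by (II). They span no monochromatic triangle, by (III), so there are fewer than $R$ of them. The same holds for the points joined to $x$ by any one filler.
\end{proof}

Next we describe how representations will be built. Let $3\leq k\leq\omega$. Consider the closed words of diversity atoms of finite length between $3$ and $k$, omitting the rotations of words of the form $a\breve ab\breve b$. For each of them take a polygon whose sides, read in order, are labelled by that word. In the opposite direction the sides carry the converse labels. Let $X_k$ be the disjoint union of these polygons. A \emph{chord} is a pair of distinct, non-adjacent vertices with a common neighbour. A pair of distinct vertices that is neither a side nor a chord is \emph{remote}.

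\begin{lemma}\label{lem:build}
Let $\A$ be sparse and let $3\leq k\leq\omega$. Suppose that the remote pairs of $X_k$ are labelled by far atoms, respecting converse, so that
\begin{enumerate}
\item[(a)] no triangle consisting of three remote pairs, or of two remote pairs and a side, is special.
\end{enumerate}
If $\A$ is not plain, suppose also that
\begin{enumerate}
\item[(b)] if $xx'$ is a chord, $xy$ is remote, and $x'y$ is remote or a side, then $(x,y)$ and $(x',y)$ have different labels.
\end{enumerate}
Then the chords can be labelled by fillers so as to give a $k$-exact representation of $\A$ over $X_k$.
\end{lemma}

\begin{proof}
Write $\lambda$ for the labelling. Call a filler \emph{available} for a chord $xx'$ if it belongs to $P(\lambda(x,y),\lambda(y,x'))$ for every $y$ such that $xy$ and $x'y$ carry far labels. If $\A$ is plain, all fillers are available. Otherwise, $y$ imposes a restriction only when $\lambda(x,y)=\lambda(x',y)$, and then both pairs are sides, by (b). Two such vertices $y$ would give a quadrangle of the omitted form. So at least seven fillers are available.

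A chord shares an endpoint with at most four sides and two other chords. We can therefore label the chords of each polygon in turn by available fillers, so that each differs in label from all the sides and chords with which it shares an endpoint.

We check that every triangle on three distinct vertices is consistent. If its edges are all sides, then it carries a closed word, as required. Suppose not. It is not special, by availability if it contains a chord and by (a) if it does not. If it were of type (II) or (III), two of its edges would both carry letters or would carry the same filler. Neither could be a chord, so both would be sides. The third edge would then be a chord, whose label is near and of a different colour. This excludes both types.

It remains to witness the closed words of atoms of length at most $k$. We may delete occurrences of $1'$. If a non-empty word is left, it has its own polygon, or is $a\breve a$, or is a rotation of $a\breve ab\breve b$. For any diversity atoms $a,b$, there is a filler $f$ with $\breve abf$ closed, by \eqref{filler}. The corresponding triangle has a vertex with outgoing sides labelled $a$ and $b$. This witnesses the remaining words, and shows that every atom is used. Lemma~\ref{lem:words} completes the proof.
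\end{proof}

\section{Exact representation problems}\label{sec:complexity}

\subsection{Products of bounded length}
Fix finite numbers $k\geq3$ and $p\geq7$, and take $r=1$. Let $G=(V,E)$ be a finite simple graph with at least two vertices. We define a plain sparse algebra $\A_k(G,p)$ with $p$ fillers.

Put $M=|V|\Delta^{k+2}$. The letters are $s$, the atoms $e_{v,j}$ for $v\in V$ and $j<M$, and their converses, all distinct. A \emph{state} is either a number in $\{0,\dots,k\}$ or a \emph{mark} $(v,i)\in V\times\{1,2,3\}$. The rank of a number is itself, and the rank of a mark is $k$. The far atoms are the ordered pairs of states, except for the pairs $((u,i),(v,i))$ with $uv\in E$. Converse exchanges the two entries.

When $\lambda(x,y)=(\sigma,\sigma')$, we say that $y$ \emph{sees $x$ in state $\sigma$}. The rules are as follows.
\begin{enumerate}
\item[(C1)] If $\lambda(x,x')=s$ and $y$ sees $x,x'$ in states $\sigma,\sigma'$, then $\rk\sigma'\geq\min(\rk\sigma+1,k)$.
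\item[(C2)] If $\lambda(x,x')=e_{v,j}$, and $y$ is far from both points and sees $x$ in a state of rank $k$, then that state belongs to $\{v\}\times\{1,2,3\}$.
\item[(C3)] If $x,y,y'$ are pairwise far, and the states in which $y$ and $y'$ see $x$ are both marks, then they are equal.
\end{enumerate}
The intention is that a walk labelled $s^ke_{v,j}$ must announce a colour for $v$, while a polygon with at most $k$ sides need announce nothing.

\begin{lemma}\label{lem:colour}
The algebra $\A_k(G,p)$ belongs to $\Q_k$. If $G$ is $3$-colourable, it belongs to $\Q_\omega$. Otherwise it does not belong to $\Q_{k+1}$.
\end{lemma}

\begin{proof}
For a vertex $x$ of $X_k$ or $X_\omega$, let $\rho(x)$ be the largest $i\leq k$ such that some walk along sides, labelled $s^i$, ends at $x$. Call $x$ \emph{critical for $v$} if $\rho(x)=k$ and a side labelled by some $e_{v,j}$ leaves $x$. The other side at $x$ must then enter $x$ with label $s$. So $v$ is unique, and neither side at $x$ has a far label.

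A walk labelled $s^k$ cannot use a side labelled $e_{v,j}$, and it cannot turn back, since $s\neq\breve s$. A polygon containing a critical vertex therefore has at least $k+1$ sides. In particular, $X_k$ has no critical vertices.

Put $\sigma(x)=\rho(x)$ when $x$ is not critical. In the case of $X_\omega$, assume that $\gamma$ is a $3$-colouring of $G$, and put $\sigma(x)=(v,\gamma(v))$ when $x$ is critical for $v$. Label each remote pair $(x,y)$ by $(\sigma(x),\sigma(y))$. This is a far atom, as adjacent vertices of $G$ have different colours.

Consider a triangle as in Lemma~\ref{lem:build}(a). Rules (C1) and (C2) hold by the definitions of $\rho$ and $\sigma$. For (C3), if $x$ is critical then both far edges at $x$ are remote, and both show the state $\sigma(x)$. If $x$ is not critical, then at least one of the two edges is remote, and it shows a number. So Lemma~\ref{lem:build} gives the first two assertions.

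Now suppose that $\lambda$ is a $(k+1)$-exact representation. Each word $s^ke_{v,j}$ is closed, by Lemma~\ref{lem:assoc}, and hence witnessed. Let $Y_v$ be the set of points at which a walk labelled $s^k$ ends and an edge labelled by some $e_{v,j}$ begins. By Lemma~\ref{lem:degree},
\[
|Y_v|\geq M/\Delta=|V|\Delta^{k+1}.
\]
The same lemma lets us choose points $x_v\in Y_v$, one at a time, at pairwise distance at least $k+2$.

Let $u\neq v$. The point $x_u$ is far from every point within distance $k$ of $x_v$. Applying (C1) along the walk that ends at $x_v$, we find that $x_u$ sees $x_v$ in a state of rank $k$. By (C2), this state is a mark $(v,i)$. By (C3), $i$ does not depend on $u$; call it $\gamma(v)$. Then
\[
\lambda(x_u,x_v)=\bigl((u,\gamma(u)),(v,\gamma(v))\bigr).
\]
Since this pair is an atom, $\gamma(u)\neq\gamma(v)$ whenever $uv\in E$. So $G$ is $3$-colourable.
\end{proof}

\begin{theorem}\label{thm:NP}
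Fix a finite $k\geq3$. Given the atom structure of a finite relation algebra and a finite $k$-exact representation of it, deciding whether the algebra has a $(k+1)$-exact representation is {\bf NP-complete}. This remains true when the identity is required to be an atom.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:upper} we may guess a labelling of polynomial size. As $k$ is fixed, we can check in polynomial time that it is a feeble representation witnessing all closed words of $k+1$ atoms. So the problem is in {\bf NP}.

For hardness, we reduce graph $3$-colourability. Send $G$ to $\A_k(G,7)$, together with its representation over $X_k$ from Lemma~\ref{lem:colour}. Here $\Delta$ is a constant, so there are $O(|V|^2)$ atoms. The set $X_k$ has polynomial size, and its labelling is computed in polynomial time without a colouring of $G$. The reduction is correct by Lemma~\ref{lem:colour}.
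\end{proof}

\subsection{Products of arbitrary length}
A \emph{tiling system} $\mathcal T$ consists of a finite set $T$, a tile $t_0\in T$, and relations $T_1,T_2\subseteq T\times T$. A \emph{tiling} is a map $\tau\colon\mathbb N^2\to T$ with $\tau(0,0)=t_0$ and
\[
(\tau(i,j),\tau(i+1,j))\in T_1,\qquad(\tau(i,j),\tau(i,j+1))\in T_2
\]
for all $i,j$. Deciding whether a tiling exists is Wang's origin-constrained domino problem, which is $\Pi^0_1$-complete; see \cite[Section~3.1]{BGG}. By K\"onig's lemma, a tiling exists if arbitrarily large squares $\{0,\dots,L-1\}^2$ can be tiled subject to the same conditions.

For $p\geq7$ we define a plain sparse algebra $\B(\mathcal T,p)$ with $p$ fillers and $r=1$. The letters are $o$, the \emph{steps} $s_j$ for $j<\Delta^4$, and their converses, all distinct. The converse of a step is not counted as a step. There are four \emph{modes}: $\midle$, $\mfirst$, $\mlater$ and $\mstop$. The modes $\mfirst$ and $\mlater$ are \emph{active}. The far atoms are the quadruples $(\alpha,\beta,t,u)$ of two modes and two tiles, subject to $t=u=t_0$ whenever $\alpha=\beta=\mfirst$. The converse of $(\alpha,\beta,t,u)$ is $(\beta,\alpha,u,t)$.

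The rules concern points with $\lambda(x,y)=(\alpha,\beta,t,u)$ and $\lambda(x',y)=(\alpha',\beta',t',u')$.
\begin{enumerate}
\item[(T1)] If $\lambda(x,x')=o$, then $\alpha'\in\{\mfirst,\mstop\}$.
\item[(T2)] If $\lambda(x,x')$ is a step, then $\alpha\neq\mstop$. If in addition $\alpha$ is active, then $\alpha'\in\{\mlater,\mstop\}$.
\item[(T3)] If $\lambda(x,x')$ is a step and $\alpha,\beta,\alpha',\beta'$ are all active, then $(t,t')\in T_1$ and $(u,u')\in T_2$.
\end{enumerate}

\begin{lemma}\label{lem:tiles}
The algebra $\B(\mathcal T,p)$ has an exact representation if and only if $\mathcal T$ has a tiling. It never has a finite exact representation or a strong representation.
\end{lemma}

\begin{proof}
Let $\tau$ be a tiling. Say that a vertex $x$ of $X_\omega$ has \emph{position} $i$ if a side labelled by a step leaves $x$, and some walk along sides, labelled by $o$ followed by $i$ steps, ends at $x$.

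A vertex has at most one position. Indeed, if a step leaves $x$ along one side, then a walk of this kind can enter $x$ only along the other side. If that side enters with label $o$, then $i=0$. If it enters with a step, we repeat the argument at the preceding vertex. Thus the walk is determined backwards from $x$.

Define the mode $m(x)$ to be $\mstop$ if no side labelled by a step leaves $x$. Let it be $\mfirst$ if $x$ has position $0$, let it be $\mlater$ if $x$ has a positive position, and let it be $\midle$ otherwise. Let $\pi(x)$ be the position of $x$, or $0$ if it has none. Label each remote pair $(x,y)$ by
\[
\bigl(m(x),\ m(y),\ \tau(\pi(x),\pi(y)),\ \tau(\pi(y),\pi(x))\bigr).
\]
This is a far atom, and the labelling respects converse.

If a side $(x,x')$ is labelled $o$, then $x'$ has mode $\mstop$ or position $0$. If it is labelled by a step, then $m(x)\neq\mstop$; and if $x$ has position $i$, then $x'$ has mode $\mstop$ or position $i+1$. Since $\tau$ is a tiling, (T1)--(T3) hold in every triangle with one side and two remote pairs. No rule concerns three far edges. So Lemma~\ref{lem:build} gives an exact representation.

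Conversely, let $\lambda$ be an exact representation and let $L\geq5$. There are $\Delta^{4L}$ words consisting of $o$ followed by $L$ steps. All are closed, by Lemma~\ref{lem:assoc}, so each labels a walk. At most $\Delta^{L+1}$ of these walks start at any one point. Hence they have at least
\begin{equation}\label{many}
\Delta^{3L-1}>\Delta^{2L+3}
\end{equation}
different starting points. By Lemma~\ref{lem:degree}, two of the starting points are at distance at least $2L+4$. Let the corresponding walks be $x_{-1},x_0,\dots,x_L$ and $y_{-1},y_0,\dots,y_L$. Each has $L+1$ edges, so every $x_i$ is far from every $y_j$.

Let $0\leq i,j<L$. By (T1), (T2) and induction on $i$, the first entry of $\lambda(x_i,y_j)$ is $\mfirst$ when $i=0$ and $\mlater$ otherwise. The same argument along the other walk shows that the second entry is $\mfirst$ when $j=0$ and $\mlater$ otherwise.

Let $\tau(i,j)$ be the third entry of $\lambda(x_i,y_j)$, which is also the fourth entry of $\lambda(y_j,x_i)$. Then $\tau(0,0)=t_0$. Rule (T3) for $x_i,x_{i+1},y_j$ gives the condition on $T_1$, and for $y_j,y_{j+1},x_i$ it gives the condition on $T_2$. So the square of side $L$ can be tiled. As $L$ was arbitrary, $\mathcal T$ has a tiling.

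By \eqref{many}, every exact representation is infinite. On the other hand, distinct fillers $f,f'$ satisfy $f\comp f'\geq-1'$. In a strong representation any two points would therefore be within distance $2$, so there would be at most $\Delta^2$ points. Since strong representations are exact, none exists.
\end{proof}

\begin{theorem}\label{thm:undec}
It is undecidable whether a finite relation algebra has an exact representation. The problem is $\Pi^0_1$-complete, even when the identity is required to be an atom.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tiles}, the map $\mathcal T\mapsto\B(\mathcal T,7)$ reduces the domino problem to this one. By Lemma~\ref{lem:upper}, a finite algebra is in $\Q_\omega$ iff it is in $\Q_k$ for every finite $k\geq3$, and membership of $\Q_k$ is decidable uniformly in $k$.
\end{proof}

\begin{corollary}
There is no computable function $g\colon\mathbb N\to\{3,4,\dots\}$ such that every finite relation algebra with $n$ atoms and a $g(n)$-exact representation has an exact representation.
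\end{corollary}

\begin{proof}
Such a function would give a decision procedure, by Lemma~\ref{lem:upper}(1).
\end{proof}

\section{The size of a representation}

For finite $k\geq3$, let $N_k(n)$ be the least $N$ such that every finite algebra in $\Q_k$ with $n$ atoms has a $k$-exact representation on at most $N$ points. Lemma~\ref{lem:upper} spends $k$ new points on every polygon. We now construct algebras in which almost none of the polygons can share a point.

\begin{theorem}\label{thm:size}
For each fixed $k\geq3$ we have $N_k(n)=(\frac12+o(1))n^k$ as $n\to\infty$. In particular, the smallest qualitative representation has $(\frac12+o(1))n^3$ points in the worst case, both for relation algebras and for non-associative algebras with $n$ atoms.
\end{theorem}

\begin{proof}
The upper bounds are in Lemma~\ref{lem:upper}. For the lower bound, fix $r\geq 2$. Let $H$ be the graph consisting of $2k+1$ disjoint cycles of each length from $3$ to $k$, and let $U$ be its vertex set.

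We define a sparse algebra. Its far atoms are the pairs in $U\times U$, with converse exchanging the entries. Its fillers form disjoint sets $C_v$ of size seven, one for each $v\in U$. There are $\ell$ self-converse letters, divided as evenly as possible among $r$ colours. The rules are as follows.
\begin{enumerate}
\item[(S1)] If $\lambda(x,x')$ is a letter, $\lambda(x,y)=(u,v)$ and $\lambda(x',y)=(u',v')$, then $v=v'$ and $uu'$ is an edge of $H$.
\item[(S2)] If $\lambda(x,x')$ is a filler and $\lambda(x,y)=\lambda(x',y)=(u,v)$, then $\lambda(x,x')\in C_v$.
\end{enumerate}
Here $P((u,v),(v,u))=C_v$, and every other set $P(a,b)$ contains all the fillers, so Definition~\ref{def:sparse} is satisfied. The number of atoms is $n=\ell+c_k$, where $c_k$ depends only on $k$. The bound $\Delta$ does not depend on $\ell$.

\emph{The algebra belongs to $\Q_k$.} The far labels on the sides of a polygon of $X_k$ mention at most $2k$ vertices of $H$. So we can map the polygon isomorphically onto a cycle of $H$ containing none of those vertices. Let $h\colon X_k\to U$ be the union of these maps, and label each remote pair $(x,y)$ by $(h(x),h(y))$.

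The ends of a side have adjacent, hence distinct, images. This gives condition (a) of Lemma~\ref{lem:build}. For (b), the label of $(x,y)$ has first entry $h(x)$. If $x'y$ is remote, its label has first entry $h(x')\neq h(x)$. If $x'y$ is a side, its label does not mention $h(x)$ at all. So the lemma applies.

\emph{If $\ell>4\Delta^2$, then in any feeble representation each point lies on at most two edges labelled by letters.} Suppose that $x$ is joined by letters to distinct points $x_1,x_2,x_3$. Let $Z$ be the set of points within distance $1$ of these four. At most $4\Delta^2$ near edges meet $Z$. Every letter labels an edge, so some edge $yy'$ labelled by a letter misses $Z$. Both $y$ and $y'$ are far from $x,x_1,x_2,x_3$.

Write $\lambda(x,y)=(u,v)$. Rule (S1) for the edge $yy'$ gives $\lambda(x,y')=(u,v')$ with $v'\neq v$. Applying it to the edges $xx_i$, and again to $yy'$, we obtain
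\[
\lambda(x_i,y)=(u_i,v),\qquad\lambda(x_i,y')=(u_i,v'),
\]
where $u_i$ is a neighbour of $u$ in $H$. As $u$ has only two neighbours, we may assume that $u_1=u_2$.

By (II), $\lambda(x_1,x_2)$ is near. It is not a letter, by (S1), since $H$ has no loops. So it is a filler, and (S2) places it in both $C_v$ and $C_{v'}$. These sets are disjoint, a contradiction.

\emph{Counting.} Let $\ell>4\Delta^2$, and take a $k$-exact representation on $N$ points. Every word of $k$ distinct letters, not all of one colour, is closed. This follows from Definition~\ref{def:sparse} when $k=3$, and from Lemma~\ref{lem:assoc} when $k\geq4$. A walk labelled by such a word never turns back, so by the preceding claim it is determined by its first edge. At most two such walks start at each point. Hence, for large $\ell$,
\[
2N\geq(\ell-k)^k-r(\ell/r+1)^k=(1-r^{1-k}-o(1))\,n^k.
\]
It follows that $\liminf_n N_k(n)/n^k\geq\frac12(1-r^{1-k})$. Since $r$ was arbitrary, the theorem follows.
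\end{proof}

\begin{remark}
Particular calculi need far fewer points. In \cite[Section~5]{HJK}, RCC5 is represented on eleven regions, and this number is conjectured to be minimal. In fact the minimum is six.

Up to renaming, three distinct regions can be related in eleven ways: four with no proper inclusion, three with one, three with two, and one with three. Five regions span only ten triangles, so six are needed. Now take
\[
A=\{1\},\ B=\{2,3\},\ C=\{4,5\},\ D=\{1,2\},\ E=\{1,2,3,5\},\ F=\{1,3,4\}.
\]
The four groups of configurations are realised by $ABC$, $BCD$, $BCF$, $BDF$; by $ACD$, $ABD$, $DEF$; by $ADF$, $BDE$, $ABE$; and by $ADE$. So these six sets give a qualitative representation.
\end{remark}

\section{Axiomatisability}

Increasing the number of fillers does not affect Lemmas~\ref{lem:colour} and~\ref{lem:tiles}. It does make the algebras harder to distinguish from representable ones.

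\begin{lemma}\label{lem:local}
If a plain sparse algebra has more than $2^d$ fillers, then each of its subalgebras generated by $d$ elements has a strong representation.
\end{lemma}

\begin{proof}
There are distinct fillers $f,f'$ lying below exactly the same generators. As the algebra is plain, exchanging $f$ and $f'$ is an automorphism. Its fixed elements form a subalgebra $\mathcal C$ containing the generators. The atoms of $\mathcal C$ are $f+f'$ and the original atoms other than $f,f'$.

Let $a,b$ be diversity atoms of $\mathcal C$. Choose original atoms $a_0\leq a$ and $b_0\leq b$, both different from $f$. By \eqref{filler}, $f\leq a_0\comp b_0\leq a\comp b$. Since $a\comp b\in\mathcal C$, we have $f+f'\leq a\comp b$. Thus $f+f'$ is flexible in $\mathcal C$. So $\mathcal C$ and its subalgebras have strong representations.
\end{proof}

For classes $\mathsf K\subseteq\mathsf L$, a set of sentences \emph{defines $\mathsf K$ relative to $\mathsf L$} if its models in $\mathsf L$ are exactly the members of $\mathsf K$.

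\begin{theorem}\label{thm:ax}
Let $3\leq k<\omega$, and let $\mathsf K\subseteq\Q_{k+1}$ contain every relation algebra with a strong representation. Then $\mathsf K$ cannot be defined relative to $\Q_k$ by finitely many first order sentences, nor by any set of prenex universal sentences using boundedly many variables. The same holds for the class of strongly representable algebras relative to $\Q_\omega$.
\end{theorem}

\begin{proof}
For $p\geq7$, let $\A_p=\A_k(K_4,p)$. By Lemma~\ref{lem:colour}, $\A_p\in\Q_k\setminus\Q_{k+1}$. By Lemma~\ref{lem:local}, if $p>2^d$ then $\A_p$ satisfies every prenex universal sentence in $d$ variables that holds in all strongly representable algebras. This proves the assertion about universal sentences.

It also shows that a non-principal ultraproduct of the $\A_p$ satisfies every equation valid in $\RRA$, and so belongs to $\RRA$. The ultraproduct satisfies \eqref{simple}, so it has a strong representation and belongs to $\mathsf K$. A sentence defining $\mathsf K$ relative to $\Q_k$ would fail in every factor and hold in the ultraproduct, contrary to \L o\'s's theorem.

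For the last assertion, apply the same argument to $\B(\mathcal T,p)$, where $\mathcal T$ is any system with a tiling. By Lemma~\ref{lem:tiles}, these algebras belong to $\Q_\omega$ and have no strong representation.
\end{proof}

\section{Conclusion}

Associativity gives a chain of constraints a well-defined product, but does not make that product optimal in any representation. Each additional factor imposes a new condition, and the classes
\[
\Q_3\supsetneq\Q_4\supsetneq\Q_5\supsetneq\dots\supsetneq\Q_\omega
\]
all properly contain the strongly representable algebras. At each finite level, finite algebras have representations of polynomial size and membership is in {\bf NP}. At the limit, both finite representability and decidability are lost, although each polygon still has to occur only once.

Two questions remain. Our sparse algebras use atoms that are not self-converse, and we do not know whether Theorem~\ref{thm:undec} holds for symmetric algebras. Nor do we know whether a strongly representable algebra with $n$ atoms can need $\Omega(n^3)$ points in every qualitative representation.

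\end{document}
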